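# On the Competition Between the IDENTITY and NOT Operators in a Tsetlin Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-clause Tsetlin Machine (TM) trained on a noisy bit has one window of the granularity parameter in which the IDENTITY operator is stable, and another for the NOT operator. Noise nevertheless keeps switching the clause between the two. We ask how long each operator survives, and which one the machine holds in the long run. We compute the exact exponential growth rate of both lifetimes in the depth of the automata. We also determine the limiting output probabilities of the clause for all data distributions and granularities outside a null set. On unbiased data, the more accurate operator always wins. On biased data, the known windows do not guarantee convergence, even when they are disjoint. We derive the correct window for rare patterns. An arbitrarily rare pattern can be captured against every competitor if and only if its accuracy is at least $\sqrt3-1$.

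## 1 Introduction

A Tsetlin Machine (TM) [1] describes a class by conjunctive clauses, whose literals are chosen by Tsetlin Automata (TAs) [2]. The learned clauses can be read directly, and training requires only unit changes of integer counters.

Zhang, Jiao, Granmo and Goodwin [3] began the convergence analysis of TMs with one clause and one input bit. For noisy labels, they froze the action of one TA and studied the Markov chain of the other. This gave one window of the granularity parameter $s$ for IDENTITY and one for NOT. They concluded that either operator may be learned where the windows overlap, and that a rare pattern is captured by placing $s$ in its window.

Subsequent work treats XOR [4] and AND and OR [5] without noise. In [6], the analysis is extended to $k$ bits, and wrong labels are shown to prevent exact convergence. Belaid et al. [7] study a modified rule that decouples the TAs. To our knowledge, neither the switching times nor the limiting stationary behavior of the coupled TAs has been determined under label noise.

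With noisy labels no state is absorbing, so a window certifies only local stability. In this article, we ask how long each operator lasts and which one prevails. The parameters split into two regimes. In the first, the machine has one limiting behavior, or *phase*. In the second, it has an IDENTITY phase and a NOT phase, whose lifetimes we compute. A phase persists outside its window, with one TA hovering at its decision boundary. Such a phase can outlast a more accurate operator that is inside its own window. This effect is invisible when one action is frozen, and it changes the conclusions of [3] for biased data.

The general methods are borrowed. Comparing exponential lifetimes is the approach of Freidlin and Wentzell [8], used for equilibrium selection in [9]. That an interface can make rare transitions of a random walk cheaper is known from [10], [11]. We also use fluid limits [12] and monotone best-response iteration [13]. All the estimates that we need are proved below.

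Section 2 recalls the model. Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Review of the One-bit Tsetlin Machine

### 2.1 The automata and the clause

The automata $\mathrm{TA}_1$ and $\mathrm{TA}_2$ control the literals $x$ and $\neg x$. Each has $N$ include states and $N$ exclude states. We write their states as $U,V\in\{1-N,\dots,N\}$, oriented so that $x$ is included when $U\ge1$ and $\neg x$ is *excluded* when $V\ge1$. The state space has four quadrants, named after the two actions.

| Quadrant | States | Clause $C$ |
|---|---|---|
| IE | $U\ge1,\ V\ge1$ | $x$ (IDENTITY) |
| EI | $U\le0,\ V\le0$ | $\neg x$ (NOT) |
| EE | $U\le0,\ V\ge1$ | $1$ (empty clause) |
| II | $U\ge1,\ V\le0$ | $0$ |

Thus $C(1)=\mathbf 1[V\ge1]$ and $C(0)=\mathbf 1[U\le0]$.

### 2.2 The training process

As in [3], the samples are independent, with $P(y=1|x=1)=a$, $P(y=1|x=0)=b$ and $P(x=1)=c$, where $a,b,c\in(0,1)$. We call $a$ and $b$ the accuracies of the two patterns. Every sample triggers feedback, and $s>1$. Put

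$$p=ac,\quad q=(1-a)c,\quad p'=b(1-c),\quad q'=(1-b)(1-c),$$
$$\theta=1/s,\qquad \tau=(p+p')/s,\qquad d=pp'-qq'.$$

The two TAs draw their feedback independently. Let $\xi,\eta$ be independent Bernoulli($\theta$) variables. Type I and Type II Feedback then give the following increments, after which each coordinate is clipped to $[1-N,N]$.

| Sample $(x,y)$ | Probability | $\Delta U$ | $\Delta V$ |
|---|---|---|---|
| $(1,1)$ | $p$ | $C(1)-\xi$ | $\eta$ |
| $(0,1)$ | $p'$ | $-\xi$ | $\eta-C(0)$ |
| $(1,0)$ | $q$ | $0$ | $-C(1)$ |
| $(0,0)$ | $q'$ | $C(0)$ | $0$ |

In particular,

$$\mathbb E\Delta U=pC(1)+q'C(0)-\tau,\qquad \mathbb E\Delta V=\tau-qC(1)-p'C(0).\tag{1}$$

Exchanging $x$ with $\neg x$ swaps $(p,q)$ with $(p',q')$ and maps $(U,V)$ to $(1-V,1-U)$. We call this the *mirror* symmetry and mark mirrored objects with a prime.

### 2.3 The known windows

The thresholds of [3] are

$$(s_1,\dots,s_6)=(p+p')\left(\frac1{p+q'},\ \frac1p,\ \frac1{q'},\ \frac1{p'+q},\ \frac1{p'},\ \frac1q\right).$$

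The window for IDENTITY is $(s_2,s_6)$, and the window for NOT is $(s_5,s_3)$.

Let $\pi_N$ be the stationary distribution of $(U,V)$. We say that the TM *converges* to a clause if the $\pi_N$-probability of its quadrant tends to 1 as $N\to\infty$. This is the order of limits in Lemma 1 of [3].

## 3 Analytical Procedure and Main Results

The parameters $a,b,c,s$ are fixed while $N\to\infty$. Constants and error terms may depend on them, but are uniform in the starting state. Distances are measured in $\ell_1$. We begin with two tools.

**Lemma 1.** *There is $\kappa>0$ such that staying put and each unit move within the state space have probability at least $\kappa$, except for raising $U$ or lowering $V$ from a state in II. Any state outside II at distance $k$ is reached in $k$ steps with probability at least $\kappa^k$.*

**Proof:** Sample $(1,1)$ with $\xi=C(1)$ either stays put or raises $V$. Sample $(0,1)$ with $\xi=1$ and $\eta=C(0)$ lowers $U$. The other two moves come from samples $(1,1)$ and $(1,0)$ when $V\ge1$, and from samples $(0,0)$ and $(0,1)$ when $U\le0$.

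To reach a target, make the unrestricted moves first. The restricted directions cannot lead out of II, so the rest of the path avoids II. ∎

We refer to prescribing such moves as *forcing*. Lemma 1 also shows that $\pi_N$ is unique and is the limit distribution from every start.

Now rescale time and space by $N$. A *fluid path* consists of a Lipschitz path $(u,v)$ in $[-1,1]^2$ and measurable rates $e_1,e_0\in[0,1]$ satisfying, at almost every time:

- $e_1=1$ if $v>0$, and $e_1=0$ if $v<0$;
- $e_0=0$ if $u>0$, and $e_0=1$ if $u<0$;
- $\dot u=pe_1+q'e_0-\tau$ and $\dot v=\tau-qe_1-p'e_0$, where equality becomes $\le$ for a coordinate at $1$ and $\ge$ for a coordinate at $-1$.

All statements about rates and derivatives are meant almost everywhere. Writing $[\,\cdot\,]_0^1$ for clipping to $[0,1]$, define the nonincreasing functions

$$\phi(f)=\left[\frac{\tau-pf}{q'}\right]_0^1,\qquad \psi(f)=\left[\frac{\tau-p'f}{q}\right]_0^1 .$$

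**Lemma 2.**

*(a) For any initial distributions, the interpolated processes $N^{-1}\big(U_{Nt},\,V_{Nt},\,\sum_{k<Nt}C_k(1),\,\sum_{k<Nt}C_k(0)\big)$ are tight. Every subsequential limit is almost surely $(u,v,\int e_1,\int e_0)$ for a fluid path.*

*(b) If a fluid path has $e_1\le f$ from some time on, then $e_0\ge\phi(f)$ after a further delay that does not depend on the path. Likewise, $e_1\ge f$ leads to $e_0\le\phi(f)$. Both statements hold with $e_0,e_1$ exchanged and $\psi$ in place of $\phi$.*

**Proof:** (a) The processes are uniformly Lipschitz, hence tight. Each coordinate changes by the drift (1), a martingale, and a clipping correction. The rescaled martingale vanishes by Doob's inequality. The correction acts only at the ends of the range and points inward. The conditions on $e_1,e_0$ follow from locally uniform convergence.

(b) A Lipschitz function has zero derivative almost everywhere on a level set. Hence

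$$e_0=\frac{\tau-pe_1}{q'}\ \text{ on }\{u=0\},\qquad e_1=\frac{\tau-p'e_0}{q}\ \text{ on }\{v=0\}.\tag{2}$$

Suppose $e_1\le f$ and $\phi(f)>0$. While $u>0$ we have $\dot u\le pf-\tau<0$, so $u\le0$ after a bounded delay. Then $e_0\ge\phi(f)$ by (2).

Suppose $e_1\ge f$ and $\phi(f)<1$. While $u<0$ we have $\dot u\ge pf+q'-\tau>0$, so $u\ge0$ after a bounded delay. Then $e_0\le\phi(f)$. The remaining statements are mirror images. ∎

### 3.1 The one-phase case

For $a,b>1/2$ we have $d>0$, and we introduce a seventh threshold,

$$s_7=\frac{(p+p')\max(p-q,\ p'-q')}{d}.$$

The *one-phase case* is the case where either $\min(a,b)<1/2$, or $a,b>1/2$ and $s<s_7$.

**Theorem 1.** *In the one-phase case, the equations $f_0=\phi(f_1)$ and $f_1=\psi(f_0)$ have a unique solution, and*

$$\pi_N(C(1)=1)\to f_1,\qquad \pi_N(C(0)=1)\to f_0 .$$

**Proof:** Suppose $(f_1,f_0)$ and $(g_1,g_0)$ are solutions with $f_1>g_1$. Then $f_0<g_0$. Since $f_1>0$ and $f_0<1$,

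$$qf_1+p'f_0\le\tau\le pf_1+q'f_0,$$

and the reverse inequalities hold for $g$. Eliminating one variable at a time gives

$$dg_1\le\tau(p'-q')\le df_1,\qquad df_0\le\tau(p-q)\le dg_0 .$$

Thus $d\ge0$, and both middle terms lie in $[0,d]$. This contradicts the one-phase assumption.

The nondecreasing continuous map $G=\psi\circ\phi$ therefore has a unique fixed point $f_1$, and both $G^k(0)$ and $G^k(1)$ tend to it. By Lemma 2(b), every fluid path satisfies $G^k(0)\le e_1\le G^k(1)$ after a deterministic time $t_k$.

For the stationary chain, $\pi_N(C(1)=1)$ is the expected average of $C(1)$ over the steps from $Nt_k$ to $N(t_k+1)$. By Lemma 2(a), its limit points lie between $G^k(0)$ and $G^k(1)$. Let $k\to\infty$. The proof for $C(0)$ is the mirror image. ∎

**Remark 1.** Theorem 1 applies also outside the windows. For example, if $a,b<1/2$ and $s$ is large, then $f_1=\tau(p'-q')/d$ and $f_0=\tau(p-q)/d$.

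### 3.2 The two-phase case

We now assume $a,b>1/2$ and $s>s_7$. This includes every $s\ge\max(s_2,s_5)$, because $p'(p-q)<d$ and $p(p'-q')<d$. In particular, it includes the overlap of the windows.

The numbers $g_1=\tau(p'-q')/d$ and $g_0=\tau(p-q)/d$ now lie in $(0,1)$. They satisfy $pg_1+q'g_0=qg_1+p'g_0=\tau$, so

$$\tau<p+q',\qquad \tau<p'+q.\tag{3}$$

For $z,w>0$, let $M_Q(z,w)=\mathbb E[z^{-\Delta U}w^{-\Delta V}]$ in quadrant $Q$, before clipping. With $D=(1-\theta+\theta z)(1-\theta+\theta/w)$,

$$\begin{aligned}
M_{IE}&=D\,(p/z+p')+qw+q',\\
M_{EE}&=D\,(p/z+p'w)+qw+q'/z,\\
M_{II}&=D\,(p+p')+q+q'.
\end{aligned}$$

These functions are convex in $(\log z,\log w)$ and equal 1 at $(1,1)$. The set $\{M_{IE}\le1\}$ is compact. Define

$$X=\frac{(s-1)p}{p'},\qquad Y=\frac{\tau}{q},\qquad \hat X=\frac{a(2s-1)}{s-a},$$

$$\hat Y=\max\{w:\ M_{IE}(z,w)\le1\text{ and }M_{EE}(z,w)\le1\text{ for some }z\}.$$

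Note that $X>1\iff\tau<p\iff s>s_2$, and $Y>1\iff\tau>q\iff s<s_6$. At least one of $X,Y$ exceeds 1. Put

$$\Lambda=\begin{cases}\hat Y,& s\le s_2,\\ \min\{XY,\ \hat XY,\ X\hat Y\},& s_2<s<s_6,\\ \hat X,& s\ge s_6,\end{cases}\tag{4}$$

and let $\Lambda'$ be its mirror image.

Here $X$ and $Y$ are the costs, per state, of moving one TA against its drift inside IE. The quantities $\hat X$ and $\hat Y$ replace them when it is cheaper to keep the other TA near its decision boundary.

Let $H$ be the set of states in IE that have $U=N$ if $X>1$, and $V=N$ if $Y>1$. Let $T$ be the first time at which the clause is NOT.

**Theorem 2.** *In the two-phase case, $\Lambda>1$ and the following hold.*

*(a) From any state in $H$,*

$$\mathbb E\,T=\Lambda^{N+o(N)},\qquad P(T\le t)\le t\,\Lambda^{-N+o(N)}\ \text{ uniformly in }t\ge1 .$$

*(b) If $\Lambda>\Lambda'$, then $\pi_N(\mathrm{EI})=(\Lambda'/\Lambda)^{N+o(N)}$, and*

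$$\big(\pi_N(C(1)=1),\ \pi_N(C(0)=1)\big)\to\left(\min\Big\{1,\frac\tau q\Big\},\ \max\Big\{0,\frac{\tau-p}{q'}\Big\}\right).\tag{5}$$

*If $\Lambda'>\Lambda$, the mirror statement holds.*

The proof uses four lemmas. The first describes how the chain falls into a phase.

**Lemma 3.**

*(a) A fluid path that starts in $[0,1]^2\setminus\{(0,0)\}$ stays there. There is $t_0$ such that, after time $t_0$, every fluid path avoiding $[-1,0]^2$ has $u=1$ if $X>1$, has $v=1$ if $Y>1$, has $u,v\ge0$, and has $(e_1,e_0)$ equal to the limit in (5).*

*(b) From any state, the expected time to reach $\mathrm{IE}\cup\mathrm{EI}$ is $O(N)$. From any state in IE, the chain enters $H$ within $O(N)$ steps with probability at least $e^{-o(N)}$.*

**Proof:** (a) On $\{v<0<u\}$ we have $\dot v\ge\tau$. On $\{u<0<v\}$ we have $\dot u\ge p+q'-\tau>0$. Thus a path leaves either set in bounded time, and cannot enter it from a nonzero point of $[0,1]^2$. It suffices to consider paths that start at such a point.

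Suppose $\tau<p$. If $u=0<v$, then $u$ becomes positive at once. While $0<u<1$, (2) shows that $e_1$ is $1$ or $\tau/q$, so

$$\dot u\ge\min\{p-\tau,\ \tau(p-q)/q\}>0 .$$

Hence $u$ reaches 1 in bounded time and stays there.

Suppose $\tau>q$. If $v=0<u$, then $v$ becomes positive at once. While $0<v<1$, the rate $e_0$ is $0$ or $(\tau-p)/q'$, so

$$\dot v\ge\min\{\tau-q,\ (d-\tau(p'-q'))/q'\}>0 .$$

Hence $v$ reaches 1 in bounded time and stays there.

If $\tau<p$, we eventually have $e_0=0$, and then $e_1=\psi(0)$ by Lemma 2(b). Otherwise $\tau>q$, and we eventually have $e_1=1$ and $e_0=\phi(1)$. These are the values in (5).

(b) In II, the coordinate $V$ has drift $\tau$. In EE, the coordinate $U$ has positive drift by (3). Each of these quadrants is therefore left in expected time $O(N)$. No increment equals $(1,-1)$, so the chain cannot jump from EE to II. This proves the first claim.

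From IE, force both coordinates to at least $\varepsilon N$. By (a) and Lemma 2(a), after $t_0N$ further steps the chain is within $\varepsilon N$ of $H$ with probability tending to 1. Then force it into $H$. The total probability is at least $\kappa^{3\varepsilon N+O(1)}$, and $\varepsilon>0$ is arbitrary. ∎

Next we study the functions $M_Q$. Expanding $M_{IE}$ gives

$$M_{IE}-1=\Big(1-\theta+\frac\theta w\Big)\,\theta p'\,\frac{(z-1)(z-X)}{z}+q\,\frac{(w-1)(w-Y)}{w}.\tag{6}$$

Call $M_{IE},M_{EE}\le1$ the *EE system*, and $M_{IE},M_{II}\le1$ the *II system*. A solution is *strict* if both inequalities are strict. Let $X^*$ be the largest $z$ among the solutions of the II system.

**Lemma 4.**

*(a) We have $\hat Y>1$, and the EE system has a strict solution for every $w\in(1,\hat Y)$.*

*(b) If $M_{EE}(z,w)\le1$ and $w>1$, then $z>1$ and $M_{EE}(z,1)\le M_{EE}(z,w)$.*

*(c) If $X\le1$, then $\hat Y<Y$.*

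*(d) If $\hat Y<Y$, then at a solution $(z,\hat Y)$ we have $M_{EE}=1$. Moreover, either $\partial_zM_{EE}=0$, or both $M_{IE}=1$ and $\partial_zM_{EE}<0<\partial_zM_{IE}$.*

*(e) Statements (a)–(d) hold after exchanging $z\leftrightarrow w$ and $X\leftrightarrow Y$, and replacing EE by II and $\hat Y$ by $X^*$. In that version of (d), the second alternative always holds. If $X>1$, then $\min(X,X^*)=\min(X,\hat X)$.*

**Proof:** (a) By (1), the mean of $p'\Delta U+q'\Delta V$ is $d-\tau(p'-q')>0$ in both IE and EE. Hence $(e^{\varepsilon p'},e^{\varepsilon q'})$ is a strict solution for small $\varepsilon>0$. Join it to $(1,1)$ and to a maximizer, and use convexity.

(b) In EE we have $\mathbb E\Delta U>0>\mathbb E\Delta V$ by (3). Jensen's inequality then gives $z>1$. For $z,w\ge1$, the bounds $1\le1-\theta+\theta z\le z$ give

$$\partial_wM_{EE}=(1-\theta+\theta z)\Big((1-\theta)p'-\frac{\theta p}{zw^2}\Big)+q\ \ge\ p'+q-\tau>0 .$$

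(c) Here $Y>1$. If $\hat Y\ge Y$, convexity gives a solution $(z,Y)$, and $z>1\ge X$ by (b). This contradicts (6).

(d) Fix $w=\hat Y$. By (6), $M_{IE}(1,w)<1$. By convexity, $M_{IE}(\tilde z,w)<1$ for $1\le\tilde z<z$. There is no strict solution at the maximal $w$, so $M_{EE}(\tilde z,w)\ge1$ for these $\tilde z$. Hence $M_{EE}=1$ and $\partial_zM_{EE}\le0$ at $z$.

If this derivative is negative, then $M_{IE}(z,w)=1$, since otherwise a slightly larger $z$ would be a strict solution. Convexity and $M_{IE}(1,w)<1$ then give $\partial_zM_{IE}>0$.

(e) The mean of $q\Delta U+p\Delta V$ is $\tau(p-q)>0$ in both IE and II. The mean increment in II is $(-\tau,\tau)$, and $\partial_wM_{II}<0<\partial_zM_{II}$ everywhere. With these facts, the proofs of (a)–(d) carry over.

The equations $M_{IE}=M_{II}=1$ are equivalent to $D=1$ and $p(1-1/z)=q(w-1)$. Write $1/z=1-qr$ and $w=1+pr$. Then $D=1$ becomes

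$$(1-(1-\theta)qr)(1+(1-\theta)pr)=(1-qr)(1+pr).$$

Its roots are $r=0$ and $r=(p-q)/(pq(2-\theta))$. The second gives a point $(\hat X,\hat w)$ with both coordinates above 1. Thus, if $X^*<X$, then $X^*=\hat X$ by (d).

Finally, suppose $\hat X<X\le X^*$. By (a), there is a strict solution $(\hat X,w)$, and $w>\hat w$ because $M_{II}$ decreases in $w$. But $M_{IE}(\hat X,1)<1=M_{IE}(\hat X,\hat w)$, so convexity gives $M_{IE}(\hat X,w)>1$. This is a contradiction. ∎

Write $X_+=\max(X,1)$ and $Y_+=\max(Y,1)$. Lemma 4 shows that in all three cases of (4),

$$\Lambda=\min\{X_+Y_+,\ \hat XY_+,\ X_+\hat Y\}>1.\tag{7}$$

The next lemma gives the cost of moving along a decision boundary. Let $T_U$ and $T_V$ be the first times at which $U\le0$ and $V\le0$, respectively. Both are at most $T$.

**Lemma 5.** *Suppose $Y>1$.*

*(a) Fix $1<w<\min(Y,\hat Y)$. From any state $(i,j)$ with $i\ge0$ and $j\ge1$, and for any stopping time $S$,*

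$$P(T_V\le S)=O\big(w^{-j}+w^{-N}\,\mathbb E[S\wedge T_V]\big).$$

*(b) If $\hat Y<Y$, then from any state $(0,j)$ with $j\ge1$, the chain enters EI within $O(N)$ steps with probability at least $\hat Y^{-N-o(N)}$.*

*If $X>1$, both statements hold with the coordinates exchanged and with $X,\hat X$ in place of $Y,\hat Y$.*

**Proof:** (a) By Lemma 4(a,b) and (6), there are $z>1$ and $\delta>0$ such that

$$M_{IE}(z,w),\quad M_{EE}(z,w),\quad M_{IE}(1,w),\quad M_{EE}(z,1)$$

are all at most $1-\delta$. Put $\varepsilon=\delta/w$, $\Psi=z^{-U}$ and $\Phi=w^{-V}(\Psi+\varepsilon)$. Consider one step from a state with $V\ge1$, and mark the new values by a superscript $+$.

Before clipping, $\mathbb E\Phi^+\le(1-\delta)\Phi$ in IE. In EE we have $\Psi\ge1$, so

$$\mathbb E\Phi^+\le w^{-V}\big((1-\delta)\Psi+\delta\big)\le\Phi .$$

Clipping at $U=1-N$ only lowers $\Phi$ and $\Psi$. Clipping at $U=N$ adds at most $w^{1-V}z^{-N}$ to $\Phi$, which is below $\delta\Phi$ for large $N$. Clipping at $V=N$ adds at most $w^{-N}(z\Psi+\varepsilon)$. Also, $\Psi^+\le1$ after a step from IE. Therefore

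$$\mathbb E\Phi^+\le\Phi+w^{-N}(z\Psi+\varepsilon),\qquad \mathbb E\Psi^+\le(1-\delta)\Psi+1 .$$

Consequently, $\Phi+z\delta^{-1}w^{-N}\Psi$ has drift at most $(\varepsilon+z/\delta)w^{-N}$ until $T_V$. This function starts at $O(w^{-j})$ and is at least $\varepsilon$ at $T_V$. Optional stopping proves (a).

(b) Take $(z,w)$ from Lemma 4(d), with $w=\hat Y$, and put $n=\lceil N^{3/4}\rceil$. If $j\le n$, force the chain into EI. Otherwise, force it to $(i_0,j-n)$, where $i_0=-n$ in the first alternative of Lemma 4(d) and $i_0=0$ in the second. This costs a factor $e^{-o(N)}$.

Define a tilted walk on $\mathbb Z^2$ by multiplying each increment probability by $z^{-\Delta U}w^{-\Delta V}$. In the first alternative, use the tilted EE law everywhere. In the second, use it for $U\le0$, and use the tilted IE law for $U\ge1$. These are probability laws because the relevant $M_Q$ equal 1.

The tilted mean of $\Delta U$ is $-z\,\partial_zM_Q$. It vanishes in the first alternative, and points toward the decision boundary from both sides in the second. The tilted mean of $\Delta U\log z+\Delta V\log w$ is minus the relative entropy of the tilted law with respect to the original one. It is therefore at most $-\delta$ for some $\delta>0$.

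Let $K=2\delta^{-1}\log w$. Apply the Azuma–Hoeffding inequality to all time intervals in $[0,KN]$. With probability tending to 1, for all $t\le KN$,

$$|U_t-i_0|=O(N^{2/3}),\qquad V_t\le j-n-\frac{\delta t}{\log w}+O(N^{2/3}).$$

Such a path reaches $V=0$. Until then it meets no clipping, and each step uses the tilted law of the quadrant it is in. Its original probability is thus its tilted probability multiplied by

$$z^{U_{T_V}-i_0}\,w^{-(j-n)}\ge w^{-N}e^{-o(N)}.$$

A further $O(N^{2/3})$ forced moves lead into EI.

The exchanged statements have the same proofs, using Lemma 4(e). There the initial forcing only lowers $U$, which Lemma 1 permits. ∎

The last lemma concerns the interior of IE, where the chain has a product structure.

**Lemma 6.**

*(a) From $(N,N)$, the probability of first leaving IE at $(i,j)$, before returning to $(N,N)$, is at most $X^{i-N}Y^{j-N}$.*

*(b) From any state in $H$, within $N^4$ steps the chain reaches:*

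- *some $(i,0)$ with $i\ge1$, with probability $\Omega(Y_+^{-N})$, if $X>1$;*
- *some $(0,j)$ with $j\ge1$, with probability $\Omega(X_+^{-N})$, if $Y>1$;*
- *the state $(1,1)$, with probability $\Omega((XY)^{-N})$, if $X,Y>1$.*

**Proof:** Up to its exit from IE, the chain agrees with an auxiliary chain that always uses the IE increments and is clipped to $\{0,\dots,N\}^2$. In this chain, $V$ is a lazy walk whose ratio of up to down probabilities is $Y$. The coordinate $U$ moves only on positive samples. Its value $W_k$ after $k$ positive samples is a lazy walk with ratio $X$.

On a positive sample, $\Delta V=\eta$ does not depend on $x$ or $\xi$. Hence $W$ is independent of the label sequence and the path of $V$ taken together.

(a) By this independence, the measure $X^iY^j$ is invariant for the auxiliary chain. The expected number of visits to $(i,j)$ in an excursion from $(N,N)$ is therefore $X^{i-N}Y^{j-N}$.

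(b) Consider a lazy walk on $\{0,\dots,N\}$ with ratio $R$. If $R\le1$, it hits 0 in expected time $O(N^2)$. If $R>1$ and it starts at $N$, it has two properties.

1. It avoids 0 for $N^4$ steps with probability $1-o(1)$. Indeed, by reversibility, it is at 0 at any given time with probability at most $R^{-N}$.
2. For $N^2\le k\le N^3$, it is at 1 at time $k$, without having hit 0, with probability $\Omega(R^{-N})$.

For the second property, reverse the path. The probability is $R^{1-N}$ times that of going from 1 to $N$ in $k$ steps while avoiding 0. The latter is bounded below. With probability bounded below, the walk reaches $N$ before 0 within $N^2$ steps. From $N$ it dominates its stationary law, so it is at $N$ at any given time with probability at least $1-1/R$. Property 1 excludes an intervening visit to 0.

For the first claim of (b), let $V$ hit 0 within $N^3$ steps, while independently $W$ avoids 0 for $N^3$ steps.

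For the second, let $W$ hit 0 within $N^3$ of its own steps. Independently, with probability $1-o(1)$, the first $N^4$ samples include $N^3$ positive ones and keep $V$ away from 0.

For the third, apply property 2 to $V$ at time $N^3$. The number $k$ of positive samples by then is at least $N^2$, except with the negligible probability $e^{-\Omega(N^3)}$. Condition on the labels and on $V$, and apply property 2 to $W_k$. ∎

**Proof of Theorem 2:** We proceed in three steps.

*Step 1: Switching is rare.* If $X\le1$, apply Lemma 5(a) with $S=t$ and $j=N$, and let $w\uparrow\hat Y$. This gives the bound on $P(T\le t)$. The case $Y\le1$ follows from the exchanged version.

If $X,Y>1$, then $H=\{(N,N)\}$. Let $S$ be the next visit to this state. Lemma 3(b) gives $\mathbb E[S\wedge T]\le e^{o(N)}$ from every start. Fix $1<w<\min(Y,\hat Y)$ and $1<z<\min(X,\hat X)$, and split an excursion from $(N,N)$ at its first exit from IE. The exit cannot be at $(0,0)$, since no IE increment lowers both coordinates. Lemmas 6(a) and 5(a) give

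$$P(T<S)\le e^{o(N)}\left(\sum_{j=1}^N X^{-N}Y^{j-N}w^{-j}+\sum_{i=1}^N X^{i-N}Y^{-N}z^{-i}\right)\le e^{o(N)}\big((Xw)^{-N}+(zY)^{-N}\big).$$

Letting $w$ and $z$ approach their upper limits gives $P(T<S)\le\Lambda^{-N+o(N)}$. At most $t$ excursions begin before time $t$, so the bound on $P(T\le t)$ follows. In all cases, it implies $\mathbb ET\ge\Lambda^{N-o(N)}$.

*Step 2: The rate is attained.* By (7) and Lemma 4, one of the following holds.

- $\Lambda=\hat XY_+$ and $\hat X<X$. Use Lemma 6(b) to reach some $(i,0)$, and then the exchanged Lemma 5(b).
- $\Lambda=X_+\hat Y$ and $\hat Y<Y$. Use Lemma 6(b) to reach some $(0,j)$, and then Lemma 5(b).
- $\Lambda=XY$ and $X,Y>1$. Use Lemma 6(b) to reach $(1,1)$, and then force two moves.

In each case, the chain goes from $H$ to EI within $O(N^4)$ steps with probability at least $\Lambda^{-N-o(N)}$. By Lemma 3(b) and its mirror, the same bound holds for going from any state to $H'$. Repeated attempts show that the expected time to reach $H'$ is at most $\Lambda^{N+o(N)}$. This proves (a).

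*Step 3: The stationary distribution.* Suppose $\Lambda>\Lambda'$. Cut the trajectory into cycles, each running from $H'$ to $H$ and back to $H'$. By Steps 1 and 2 and their mirrors, a cycle has expected length $\Lambda^{N+o(N)}$, uniformly in its starting state.

The expected number of visits to EI in a cycle is $\Lambda'^{\,N+o(N)}$. For the upper bound, the first leg has at most this expected length. The second leg contains $e^{o(N)}$ visits in expectation, by the mirror of Lemma 3(b). For the lower bound, the time from $H'$ to IE has mean $\Lambda'^{\,N+o(N)}$, while each visit to EI is followed by a visit to $\mathrm{IE}\cup\mathrm{EI}$ in expected time $O(N)$. The ergodic theorem now gives $\pi_N(\mathrm{EI})=(\Lambda'/\Lambda)^{N+o(N)}$.

By Lemma 1, the states within distance $\varepsilon N$ of EI have stationary probability at most $\kappa^{-\varepsilon N}\pi_N(\mathrm{EI})$. This is exponentially small for small $\varepsilon$. Hence every fluid limit of the stationary chain avoids $[-1,0]^2$. Lemma 3(a) gives (5), by time averaging as in Theorem 1. ∎

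Theorem 2 describes the final choice of the machine. Its first choice follows a different rule. We use the initialization of [3], with the two exclude states drawn independently and uniformly.

**Theorem 3.** *In the two-phase case, put $\rho=(p+q'-\tau)/(p'+q-\tau)$. Let $\gamma=\rho/2$ if $\rho\le1$, and $\gamma=1-1/(2\rho)$ otherwise. Then $P(T>\lambda^N)\to\gamma$ for every $\lambda\in(1,\Lambda)$. For every $\lambda\in(1,\Lambda')$, the probability that IDENTITY does not appear in the first $\lambda^N$ steps tends to $1-\gamma$.*

**Proof:** The fluid path starts uniformly in $[-1,0]\times[0,1]$ and moves with velocity $(p+q'-\tau,\ \tau-p'-q)$. It enters $[0,1]^2\setminus\{(0,0)\}$ if $|u(0)|<\rho v(0)$, an event of probability $\gamma$.

On this event, Lemma 3(a) shows that, with probability $1-o(1)$, the chain comes within $o(N)$ of $H$ in $O(N)$ steps without visiting EI. It then has $V\ge0$, since $V$ can pass from $0$ to $-1$ only in EI. Such a state can be reached from $H$ by $o(N)$ forced moves. The tail bound of Theorem 2(a) therefore holds from it as well, and $T>\lambda^N$ with probability $1-o(1)$.

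If $|u(0)|>\rho v(0)$, the mirror of Lemma 3(a) and (3) eventually give $e_0>e_1$. Thus the chain visits EI within $O(N)$ steps with probability $1-o(1)$. This proves the first assertion, and the second is its mirror. ∎

### 3.3 Which operator is learned

Theorems 1 and 2 yield the following classification. It covers all parameters except those with $\min(a,b)=1/2$, $s=s_7$, or $\Lambda=\Lambda'$.

| The TM converges to | Necessary and sufficient condition |
|---|---|
| the empty clause | $s\le\min(s_1,s_4)$ |
| IDENTITY | $s_2\le s\le s_6$, and either one phase or $\Lambda>\Lambda'$ |
| NOT | $s_5\le s\le s_3$, and either one phase or $\Lambda'>\Lambda$ |
| no single clause | otherwise, with output probabilities given by Theorems 1 and 2 |

The condition $s_2\le s\le s_6$ is necessary for IDENTITY even at the exceptional parameters. Indeed, convergence gives stationary fluid limits with $(e_1,e_0)=(1,0)$. Lemma 2(b) then requires $\phi(1)=0$ and $\psi(0)=1$.

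**Lemma 7.** *Fix $s$ and replace $(p,q,p',q')$ by $(p+h,\ q-h,\ p'-h,\ q'+h)$ with $h>0$. If both distributions are in the two-phase case, then $\Lambda$ strictly increases and $\Lambda'$ strictly decreases.*

**Proof:** The value of $\tau$ is unchanged, while $X$, $Y$ and $\hat X$ strictly increase. The functions $M_{IE}$ and $M_{EE}$ decrease by

$$h\,[D(1-1/z)+w-1]\qquad\text{and}\qquad h\,(D+1)(w-1/z).$$

Both amounts are positive at the old maximizer, which has $z,w>1$. It becomes a strict solution, so $\hat Y$ strictly increases. Now use (7) and the mirror symmetry. ∎

Thus $\Lambda=\Lambda'$ holds at most once on each such line, and the exceptional parameters form a null set.

**Unbiased data.** Let $c=1/2$ and $a>b>1/2$. In the two-phase case, apply Lemma 7 to the mirrored distribution with $h=(a-b)/2$. This gives $\Lambda>\Lambda'$. In the overlap $(s_5,s_3)$, where [3] allows either outcome, the TM therefore converges to IDENTITY, the more accurate operator.

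**Biased data.** Take $a=0.95$, $b=0.9$ and $c=0.01$. The window for NOT is approximately $(1.01,\ 9.10)$, and the window for IDENTITY is approximately $(94.8,\ 1801)$. Throughout the latter window, we are in the two-phase case and

$$\Lambda'=\frac{b(2s-1)}{s-b}>1.8 .$$

Since $M_{EE}\ge(1-\theta)p'w$ for $z\ge1$, we have $\Lambda\le X\hat Y\le sp/p'^2$. This is below $1.8$ for $s\le150$.

Hence, for $95\le s\le150$, IDENTITY has exponentially small stationary probability, although it is the more accurate operator and $s$ lies in its window only. The clause alternates between $\neg x$ and $x\wedge\neg x$ instead.

We finally determine the correct window for rare patterns. Put $A=a/(1-a)$, and let $\mathcal W_c$ be the set of ratios $s/s_2$ for which the TM converges to IDENTITY. In these units, the window of [3] is $(1,A)$.

**Theorem 4.** *Fix $a,b>1/2$. If $A<2b$, then $\mathcal W_c$ is empty for all small $c$. If $A>2b$, define*

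$$\omega=\frac{1-b}{b}\Big(\frac1{2b}-\frac1A\Big),\qquad \sigma_-=2b^2+\frac{1-b}{1+\omega},\qquad \sigma_+=\frac{aA}{b}.$$

*Then, for every $\varepsilon>0$ and all sufficiently small $c$,*

$$[1,A]\cap(\sigma_-+\varepsilon,\ \sigma_+-\varepsilon)\ \subseteq\ \mathcal W_c\ \subseteq\ [1,A]\cap(\sigma_--\varepsilon,\ \sigma_++\varepsilon).$$

*In particular, $a\ge\sqrt3-1$ if and only if, for every $b\in(1/2,1)$, the set $\mathcal W_c$ is nonempty for all small $c$.*

**Proof:** We know that $\mathcal W_c\subseteq[1,A]$. By compactness, it suffices to consider sequences with $c\to0$, $s\in[s_2,s_6]$ and $s/s_2\to\sigma$. Then $s\to\infty$ while $s_3$ and $s_5$ stay bounded. We are therefore in the two-phase case, and

$$\Lambda'\to2b,\qquad X\to\sigma,\qquad Y\to A/\sigma,\qquad \hat X\to2a .$$

The term $XY$ in (7) tends to $A$, which settles the case $A<2b$. Let $A>2b$. The limit of $\hat XY$ is above $2b$ for $\sigma<\sigma_+$ and below it for $\sigma>\sigma_+$.

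It remains to compare $X\hat Y$ with $2b$. Note that $2b^2<\sigma_-<2b$. If $\sigma>2b$, then $\liminf X\hat Y>2b$ because $\hat Y>1$. Otherwise, set $w=2b/\sigma$ and $\beta=b(w-1)/(1-b)$. The functions $(M_{IE}-1)/\tau$ and $(M_{EE}-1)/(1-b)$ converge locally uniformly in both variables. At this $w$, their limits are, by (6),

$$m_1(z)=(1-1/z)(z-\sigma)-\sigma\omega\beta,\qquad m_2(z)=\beta-(1-1/z).$$

If $m_1,m_2<0$ at some $z$, then $\liminf\hat Y>w$. If $m_1,m_2\le0$ has no solution, then $\limsup\hat Y<w$, because (6) keeps the solutions of the EE system in a compact set.

For $\sigma=2b$, any $z\in(1,\sigma)$ is a strict solution. For $\sigma<2b$, we have $\beta>0$. The inequality $m_2\le0$ then holds exactly when $\sigma>2b^2$ and

$$z\ge z_0=\frac{\sigma(1-b)}{\sigma-2b^2}>1 .$$

The function $m_1$ is convex and negative at 1, and $m_1(z_0)=\beta\,(z_0-\sigma(1+\omega))$. Hence there is a strict solution if $\sigma>\sigma_-$, and no solution if $\sigma<\sigma_-$. Theorem 2 now gives the two inclusions.

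Finally, $a\ge\sqrt3-1$ is equivalent to $aA\ge2$. In that case, $\min(A,\sigma_+)>2>\sigma_-$ for every $b$, so the window is nonempty. If $aA<2$, choose $b$ near 1 with $2b\ne A$. Then either $A<2b$ or $\sigma_+<2b^2<\sigma_-$, so the window is empty. ∎

**Remark 2.** The threshold $\sqrt3-1\approx0.732$ does not depend on the competitor. For suitable $s$, an arbitrarily rare pattern of accuracy $0.75$ displaces a frequent pattern of accuracy $0.999$.

**Remark 3.** Even in the correct window, a rare pattern may be found very late. As $c\to0$, we have $\gamma\to(1-b)/(2b)$ and $\Lambda'\to2b$. In the numerical example above, Theorem 3 shows that, for large $N$, about 94% of runs never form the clause $x$ during the first $1.8^N$ samples.

## 4 Conclusions

We analyzed the joint Markov chain of the two TAs in the noisy one-bit TM. We obtained the exponential lifetimes of its phases, the probability of each first choice, and the limiting stationary outputs outside a null set of parameters. The windows of [3] describe local stability. When two phases coexist, long-run convergence also requires the longer lifetime. This resolves the overlap of the windows and shrinks the range of $s$ that captures a rare pattern.

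Our results are asymptotic in the depth and concern one clause without voting. We have not determined the subexponential factors in the lifetimes, which are needed to resolve the tie $\Lambda=\Lambda'$.
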